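\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ep}{\hbox{ }\hfill$\Box$}
\newcommand{\step}[2]{\medskip\noindent{\it Step #1: #2.}}

\newtheorem{Theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{The curse of dimensionality for deep backward schemes\\ and all solvers trained on independent paths}
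\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep BSDE, deep backward and regression schemes solve a nonlinear parabolic PDE by reading its data along independent simulated paths. We determine how many paths such a method needs in large dimension $d$. For semilinear heat equations with Lipschitz data, computing one value of the solution to accuracy $\eps$ takes $d^{\Theta(\eps^{-2/3})}$ paths, and $d^{\Theta(1/\eps)}$ paths when the nonlinearity involves the gradient. For the variational inequality of optimal stopping, the exponent is $\eps^{-2}$ up to a logarithmic factor. The lower bounds hold for every architecture, loss function and optimizer, with unlimited computing time, and even if the data are revealed on a thin tube around each path. In the first case, a Monte Carlo method that lets paths branch needs only $\eps^{-2-o(1)}$ evaluations. We then show that the obstruction survives when neural networks represent the solution well. If one-way functions exist, no solver trained on independent paths runs in polynomial time on the equations for which networks are known to overcome the curse of dimensionality. Under a standard lattice assumption, these solvers fail even when the solution is very close to a network with one hidden layer of $d$ neurons.
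\end{abstract}

\noindent {\bf Key words:} Nonlinear PDEs in high dimension, backward stochastic differential equations, optimal stopping, deep neural networks, lower bounds, sample complexity.

\medskip

\noindent {\bf MSC Classification:} 60H35, 65C05, 65Y20, 68Q17.

\section{Introduction}

We study the cost of computing, in high dimension, the solution of the semilinear heat equation
\begin{equation}\label{PDE}
\left\{
\begin{aligned}
\partial_t u+\tfrac12\Delta u+f(t,x,u,Du)&=0 &&\mbox{on }[0,1)\times\R^d,\\
u(1,\cdot)&=g &&\mbox{on }\R^d,
\end{aligned}
\right.
\end{equation}
and of the variational inequality
\begin{equation}\label{VI}
\min\big[-\partial_t u-\tfrac12\Delta u,\;u-g\big]=0\quad\mbox{on }[0,1)\times\R^d,\qquad u(1,\cdot)=g.
\end{equation}
The forward process is a $d$-dimensional Brownian motion $W$ started at the origin, and the quantity to be computed is $u(0,0)$. As is customary in this subject, a method is said to overcome the curse of dimensionality if it reaches accuracy $\eps$ at a cost polynomial in $d$ and $1/\eps$.

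Three lines of work bear on this problem.
\begin{itemize}
\item Many schemes simulate independent paths of $W$ and fit functions to the data read along them. This is the principle of regression and mesh methods \cite{LS01,BG04,GLW05}, of the deep BSDE method \cite{EHJ17}, of deep optimal stopping \cite{BCJ19}, of the deep backward schemes DBDP1, DBDP2 and RDBDP of Hur\'e, Pham and Warin \cite{HPW20}, and of their variants \cite{BBCJN21,GPW22,RSN21}. The analysis of deep backward schemes gives upper bounds in terms of approximation errors. When these are made explicit, as in \cite{GPW22,HJL26}, the networks have exponential size.
\item Other schemes let the paths branch. If $f$ does not depend on the gradient, the multilevel Picard method computes $u(0,0)$ with $\eps^{-2-o(1)}$ evaluations of the data, in every dimension \cite{HJKNW20}. See \cite{PT27} for gradient-dependent nonlinearities, and \cite{CG18} for nested simulation in optimal stopping.
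\item Approximation theorems show that, when the data are close to networks of polynomial size, so is the solution. See \cite{HJKN20} for \eqref{PDE} with $f=f(u)$, and \cite{Gon22} for optimal stopping in discrete time.
\end{itemize}

It is natural to hope that the first family overcomes the curse of dimensionality too, at least when the third line of work applies. Hur\'e, Pham and Warin found that their schemes solve one test equation in dimension $50$, and fail on another from dimension $10$ onwards. They suggested that the capacity of the networks to represent the solution is the only limit of the method. We show that there is another limit, which comes from the use of independent paths, and we measure it.

We call a solver \emph{local} if it learns about $f$ and $g$ only on thin tubes around independent paths of $W$. It may process this information in any way. The schemes of \cite{HPW20} are local, whatever the architecture and the optimizer. Our results are of two kinds.
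\begin{itemize}
\item[(1)] Let $\Mc$ be the number of paths that the best local solver needs for bounded $1$-Lipschitz data. For small $\eps$ and $d\ge\eps^{-C}$, Theorems \ref{thm:lower} and \ref{thm:upper} give
\begin{equation}\label{main}
\begin{array}{ll}
\log\Mc\asymp\eps^{-2/3}\log d & \mbox{for \eqref{PDE} with } f=f(t,x,u),\\[1mm]
\log\Mc\asymp\eps^{-1}\log d & \mbox{for \eqref{PDE} with } f=f(t,x,u,Du),\\[1mm]
c\,\eps^{-2}\log d\le\log\Mc\le C\eps^{-2}\log^2(1/\eps)\log d\quad & \mbox{for \eqref{VI}},
\end{array}
\end{equation}
with absolute constants. Moreover, DBDP1, DBDP2 and the deep BSDE method need more than $2^{d/2-1}$ paths to reach an accuracy of order $d^{-3}$ (Theorem \ref{thm:exp}). These results are unconditional.
\item[(2)] Local solvers fail even when small networks represent the solution. If one-way functions exist, none of them works in polynomial time on the equations covered by the approximation theorem of \cite{HJKN20} (Theorem \ref{thm:prf}). Under a lattice assumption, none of them reaches accuracy $\eps$ in polynomial time on a class of equations whose solutions are within $O(\eps^p)$ of a network with one hidden layer of $d$ neurons, where $p$ is as large as we wish (Theorem \ref{thm:ridge}).
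\end{itemize}

The mechanism is the following. The nonlinearity acts on $g$ after the heat flow has averaged it, so $u(0,0)$ depends on whether neighbouring bumps of $g$ add up or cancel. One path sees one bump. We multiply the bumps by a random function $H$ of the other coordinates, so that the signs seen by different paths cannot be compared. The main construction is a function $H$ with Lipschitz constant $O(\sqrt k)$ which hides these signs from $d^{ck}$ paths.

We know of no earlier lower bound in terms of the dimension that covers this whole family of schemes. Glasserman and Yu \cite{GY04} bound from below the number of paths needed by polynomial regression, in terms of the number of basis functions. Belomestny \cite{Bel11} studies optimal rates in the number of paths for the empirical optimization of stopping rules. Grohs and Voigtlaender \cite{GV24} prove that approximation rates of networks need not be attainable from point samples. Their bounds allow arbitrary sample points, whereas with arbitrary points the first problem in \eqref{main} is easy. The benefit of restarting a simulator has also been studied in reinforcement learning \cite{MFR24}.

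Several of our tools are borrowed. Random signs on small cells are a classical device in the estimation of nonlinear functionals \cite{RB90}. The link between $d^k$ samples and polynomials of degree $k$ is familiar from kernel regression \cite{GMMM21}. Boolean hard functions were transferred to Gaussian inputs, by cutting them off near the coordinate hyperplanes, in \cite{DV21,CGKM22}. The hardness of learning a periodic ridge function was shown in \cite{Sha18} for gradient methods and in \cite{SZB21} for all efficient algorithms in the presence of small noise. Theorem \ref{thm:ridge} adapts the idea of \cite{SZB21}.

Section \ref{secpre} collects notation and standard estimates. Section \ref{secsch} recalls the deep backward schemes and defines local solvers. Section \ref{seccomp} proves the results in (1), and Section \ref{secnet} those in (2).

\section{Gaussian estimates and neural networks}\label{secpre}

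Unless stated otherwise, $c$ and $C$ are positive absolute constants which may change from line to line. We write $|\cdot|$ for the Euclidean or Hilbert--Schmidt norm, and $Q(x,r)=\{y:|y-x|_\infty\le r\}$. We set
\[
P_s\phi(x)=\E\,\phi(x+W_s),\qquad \|\phi\|_{2,t}=\big(\E|\phi(W_t)|^2\big)^{1/2}.
\]
Let $e_\nu(t,\cdot)$, $\nu\in\mathbb N^d$, be the Hermite polynomials, orthonormal for the law of $W_t$, and let $|\nu|$ be the total degree. For $0<t<s\le1$,
\begin{equation}\label{herm}
P_{s-t}e_\nu(s,\cdot)=(t/s)^{|\nu|/2}e_\nu(t,\cdot),\qquad
\Big\|D\sum_\nu a_\nu e_\nu(t,\cdot)\Big\|_{2,t}^2=\frac1t\sum_\nu|\nu|a_\nu^2 .
\end{equation}
Since $m\lambda^{m-1}(1-\lambda)\le1$ for $\lambda\in[0,1]$, it follows that
\begin{equation}\label{smooth}
\|D^iP_{s-t}\phi\|_{2,t}\le(s-t)^{-i/2}\|\phi\|_{2,s},\qquad i=0,1,
\end{equation}
for scalar or vector-valued $\phi$. For functions of $(t,x)$, define
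\[
[r]=\int_0^1e^{25t}\|r(t,\cdot)\|_{2,t}\diff t,\qquad [v]_j=\sum_{i=0}^j[D^iv],
\]
and put $\Pc g(t,\cdot)=P_{1-t}g$ and $\Gc r(t,\cdot)=\int_t^1P_{s-t}r(s,\cdot)\diff s$. As $1/25+\sqrt{\pi/25}<1/2$, \eqref{smooth} gives
\begin{equation}\label{contr}
[\Pc g]_1\le C\|g\|_{2,1},\qquad [\Gc r]_1\le\tfrac12[r].
\end{equation}

Write $F(v)=f(\cdot,\cdot,v,Dv)$, where $f$ is $1$-Lipschitz in each of its last two arguments. The solution of \eqref{PDE} is the fixed point of the contraction $v\mapsto\Pc g+\Gc F(v)$. The pair $(Y_t,Z_t)=(u,Du)(t,W_t)$ solves the associated BSDE \cite{PP90}, and
\begin{equation}\label{value}
u(0,0)=\E\,g(W_1)+\int_0^1\E\,F(u)(t,W_t)\diff t.
\end{equation}
By \eqref{contr}, two terminal conditions with the same driver give solutions such that
\begin{equation}\label{stab}
|u(0,0)-\tilde u(0,0)|\le C\|g-\tilde g\|_{2,1}.
\end{equation}
Our lower bounds use the drivers $F(u)=|D^ju|$, $j=0,1$. If $\E\,g(W_1)=0$, then \eqref{contr} and \eqref{value} give
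\begin{equation}\label{above}
u(0,0)=\int_0^1\E|D^ju(t,W_t)|\diff t\le2[D^j\Pc g].
\end{equation}
For $j=0$, the inequality $u\ge\Pc g$ gives in addition
\begin{equation}\label{below}
u(0,0)\ge\int_0^1\E\big(P_sg(W_{1-s})\big)^+\diff s.
\end{equation}
The solution of \eqref{VI} is $u(t,x)=\sup_{\tau\le1-t}\E\,g(x+W_\tau)$, where $\tau$ ranges over stopping times.

Finally, consider the following property of a family of functions $g:\R^d\to[-1,1]$, in varying dimensions.

\medskip
\noindent{\bf (NN)} There is a constant $A$ such that, for each $g$ in the family and each $\eta\in(0,1/2]$, some feedforward ReLU network $g_\eta:\R^d\to[-1,1]$ with at most $(d/\eta)^A$ parameters satisfies $|g(x)-g_\eta(x)|\le\eta(1+|x|)$ for all $x$.

\medskip
\noindent{\bf Approximation theorem} \cite{HJKN20}. If $f=f(u)$ is Lipschitz and the terminal conditions satisfy (NN), then, for each $t$, the function $u(t,\cdot)$ is approximated within $\eta$ in the norm $\|\cdot\|_{2,t}$ by a ReLU network whose size is polynomial in $d$ and $1/\eta$.

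\medskip
This theorem serves only to interpret Theorem \ref{thm:prf}, and is not used in the proofs.

\section{Schemes trained on simulated paths}\label{secsch}

\subsection{The deep backward schemes of \cite{HPW20}}

Fix a grid $0=t_0<\dots<t_N=1$ and set $\widehat\Uc_N=g$. At step $i=N-1,\dots,0$, the scheme DBDP1 trains two networks $\Uc_i$ and $\Zc_i$ on the loss
\[
\E\Big|\widehat\Uc_{i+1}(W_{t_{i+1}})-\Uc_i(W_{t_i})+f\big(t_i,W_{t_i},\Uc_i(W_{t_i}),\Zc_i(W_{t_i})\big)\Delta t_i-\Zc_i(W_{t_i})\cdot\Delta W_{t_i}\Big|^2,
\]
and takes the trained $\Uc_i$ as $\widehat\Uc_i$. In DBDP2, $\Zc_i$ is the gradient of $\Uc_i$. In RDBDP, which treats variational inequalities, $\widehat\Uc_i$ is the maximum of the trained network and $g$. The estimate of $u(0,0)$ is $\widehat\Uc_0(0)$.

Training is done by a stochastic gradient method on simulated paths. The data $f$ and $g$ therefore enter the computation only at points of these paths. This is the only feature of the schemes that we use.

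\subsection{Local solvers}

\begin{Definition}
Let $\rho\ge0$. A \emph{$\rho$-local solver with $M$ paths} receives independent Brownian paths $W^1,\dots,W^M$, together with the functions
\[
(t,v)\mapsto g(W^m_t+v),\qquad (t,v,y,z)\mapsto f(t,W^m_t+v,y,z),\qquad m=1,\dots,M,
\]
for $t\in[0,1]$, $|v|_\infty\le\rho$ and $(y,z)\in\R\times\R^d$. Its output is any measurable function of these objects and of an independent random seed. It has \emph{accuracy $\eps$} on a class of problems if, for each problem in the class, its output is within $\eps$ of $u(0,0)$ with probability at least $2/3$.
\end{Definition}

The three schemes above are $0$-local, and $M$ is the total number of paths drawn during training. The same is true of the deep BSDE method and of regression methods. Taking $\rho>0$ also allows derivatives of the data of every order, finite differences, and resimulation within the tube. The solver may use the law of $W$ freely.

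We normalize the data as follows.

\medskip
\noindent{\bf (H1)} (i) $g$ is $1$-Lipschitz and $|g|\le1$.

\noindent(ii) $f$ is continuous, $|f(t,x,0,0)|\le1$, and
\[
|f(t,x,y,z)-f(t,\tilde x,\tilde y,\tilde z)|\le|x-\tilde x|+|y-\tilde y|+|z-\tilde z|.
\]

Let $\Cc_1$ be the class of equations \eqref{PDE} satisfying (H1), and $\Cc_0$ the subclass where $f$ does not depend on $z$. Let $\Cc_2$ be the class of variational inequalities \eqref{VI} satisfying (H1)(i). We denote by
\[
\Mc_j(d,\eps,\rho),\qquad j=0,1,2,
\]
the smallest number of paths with which a $\rho$-local solver has accuracy $\eps$ on $\Cc_j$. It is nonincreasing in $\rho$.

The \emph{model problem} of $\Cc_j$ is \eqref{PDE} with $f=|y|$ for $j=0$, \eqref{PDE} with $f=|z|$ for $j=1$, and \eqref{VI} for $j=2$. In a model problem only $g$ is unknown, and $u(0,0)$ is positively homogeneous in $g$. All our lower bounds are proved for model problems.

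\section{Complexity analysis}\label{seccomp}

We start with a simple exponential bound, whose proof contains the reduction used afterwards. We then prove the lower and upper bounds in \eqref{main}.

\subsection{An exponential lower bound for DBDP1 and DBDP2}

These two schemes read $g$ only at the end points of the paths.

\begin{Theorem}\label{thm:exp}\emph{(Exponential lower bound)}
There are constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $j\in\{0,1\}$. Suppose that a solver reads $g$ only on the cubes $Q(W^m_1,c/d)$, $m\le M$, and has accuracy $c\,d^{\,j-3}$ on the model problem of $\Cc_j$ for all $g$ satisfying {\rm (H1)(i)}. Then $M>2^{d/2-1}$.
\end{Theorem}

\begin{Remark}
Smoothness of a fixed order $q$ does not help. The functions $g$ in the proof are $C^\infty$, and their derivatives up to order $q$ are bounded by $C_qd^{2q}$. Dividing by this number and using homogeneity, we get the same bound on $M$ on the unit ball of $C^q$, for the accuracy $c_qd^{-2q-3}$. \ep
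\end{Remark}

\noindent{\bf Proof of Theorem \ref{thm:exp}.}

\step{1}{two terminal conditions that agree locally up to sign}
For $n\ge1$ and $\Lambda\ge1$, let $\Hc(n,\Lambda)$ be the set of $\Lambda$-Lipschitz functions $H:\R^n\to[-1,1]$ such that $\E|H(X)|\ge1/2$, where $X$ is standard Gaussian.

Fix a smooth, even, $1$-periodic and $1$-Lipschitz function $\beta:\R\to[0,1]$ which vanishes within distance $1/4$ of $\Z$ and has mean $\bar\beta>0$. Let $J\ge2$ be an integer, to be chosen below, and set
\[
\ell=\frac1{4J\Lambda},\qquad s_*=J^2\ell^2=\frac1{16\Lambda^2}.
\]
For $H\in\Hc(n,\Lambda)$, $K\in\{1,J\}$ and $(x',x^\circ)\in\R^n\times\R$, define
\[
b_K(v)=(-1)^{\lfloor v/K\rfloor}\beta(v),\qquad \varphi_K(x',x^\circ)=\ell\,H(x')\,b_K(x^\circ/\ell).
\]
The function $b_K$ is smooth, odd and $2K$-periodic. Hence $\varphi_K$ is odd in $x^\circ$, bounded by $1$ and $2$-Lipschitz. Since $\beta$ vanishes near the points where the sign changes,
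\begin{equation}\label{local}
\varphi_K(x',x^\circ)=\varsigma_K(a)H(x')\,\ell\beta(x^\circ/\ell)\quad\mbox{if }|x^\circ-a|\le\ell/4,\qquad\mbox{where }\varsigma_K(a):=(-1)^{\lfloor a/(K\ell)\rfloor}.
\end{equation}

For $j=0,1$, let $V_j(\varphi)$ be the value $u(0,0)$ of the model problem of $\Cc_j$ with terminal condition $\varphi$. For later use, let $V_2(\varphi)=\E\big(P_{s_*}\varphi(W_{1-s_*})\big)^+$. In Steps 2 and 3 we find absolute constants $J$, $\Lambda_0$ and $a_j>0$ such that, for all $n$, all $\Lambda\ge\Lambda_0$ and all $H\in\Hc(n,\Lambda)$,
\begin{equation}\label{sep}
V_j(\varphi_1)\le\theta_j,\qquad V_j(\varphi_J)\ge5\theta_j,\qquad\mbox{where }\theta_j:=a_j\Lambda^{j-3},\quad j=0,1,2.
\end{equation}
Both steps use the factorization $P_s\varphi_K=\ell\,(P_sH)(x')\,(P_{s/\ell^2}b_K)(x^\circ/\ell)$.

\step{2}{alternating bumps cancel quickly}
The functions $b_1$ and $b_1'$ are smooth and $2$-periodic with mean zero. Their Fourier series show that $|P_\sigma b_1|+|P_\sigma b_1'|\le Ce^{-\sigma}$. As $\ell\Lambda\le1$, we get $|D^iP_s\varphi_1|\le C\ell^{1-i}e^{-s/\ell^2}$ for $i=0,1$. By \eqref{above},
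\begin{equation}\label{sep1}
V_j(\varphi_1)\le C_0\ell^{3-j}\quad(j=0,1),\qquad V_2(\varphi_1)\le C_0e^{-J^2}\ell,
\end{equation}
where $C_0$ does not depend on $J$.

\step{3}{blocks of $J$ bumps survive}
Let $s\le s_*$, $t=1-s$ and $\sigma=s/\ell^2\le J^2$. The Gaussian Poincar\'e inequality, applied conditionally on $W'_t$, gives
\[
\E|P_sH(W'_t)|\ge\E|H(W'_1)|-\Lambda\sqrt s\ge\tfrac14 .
\]
Denote by $\langle\cdot\rangle$ the mean over $[0,2J]$. As $J\ge2$, the function $\cos(2\pi v/J)$ is orthogonal to all $1$-periodic functions, so
\[
\langle b_J\sin(\pi v/J)\rangle=\langle\beta\,|\sin(\pi v/J)|\rangle\ge\langle\beta\sin^2(\pi v/J)\rangle=\bar\beta/2.
\]
Testing $P_\sigma b_J$ against $\sin(\pi v/J)$, and its derivative against $\cos(\pi v/J)$, we obtain
\[
\big\langle|(P_\sigma b_J)^{(i)}|\big\rangle\ge J^{-i}e^{-\pi^2/2}\bar\beta/2,\qquad i=0,1.
\]
Since $t\ge1/2$ and $2J\ell\le1/2$, the density of $W^\circ_t$ modulo $2J\ell$ is at least half the uniform density. Therefore, with $c_0=e^{-\pi^2/2}\bar\beta/16$,
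\begin{equation}\label{surv}
\E|D^iP_s\varphi_J(W_{1-s})|\ge c_0\,\ell^{1-i}J^{-i},\qquad s\le s_*,\quad i=0,1.
\end{equation}
By oddness, the positive part of $P_s\varphi_J(W_{1-s})$ has mean at least $c_0\ell/2$. This bounds $V_2(\varphi_J)$ from below, and also $V_0(\varphi_J)$ through \eqref{below}.

For $j=1$, the solution $u$ is $2$-Lipschitz in $x$, by comparison and translation invariance. Then \eqref{smooth} gives $\|Du(1-s,\cdot)-DP_s\varphi_J\|_{2,1-s}\le4\sqrt s\le1/\Lambda$. By \eqref{above} and \eqref{surv}, $V_1(\varphi_J)\ge s_*(c_0/J-1/\Lambda)$. So, for $\Lambda\ge\Lambda_0:=2J/c_0$,
\[
V_j(\varphi_J)\ge\tfrac12c_0J^{2-j}\ell^{3-j},\qquad j=0,1,2.
\]
Set $\theta_j=c_0J^{2-j}\ell^{3-j}/10$. In view of \eqref{sep1}, a large enough absolute constant $J$ gives \eqref{sep}.

\step{4}{random signs on the orthants}
Fix a smooth even function $\psi_0:\R\to[0,1]$ equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. For $\xi:\{\pm1\}^n\to\{\pm1\}$, define
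\begin{equation}\label{orth}
H_\xi(x')=\xi(\mathrm{sign}\,x')\,\psi(x'),\qquad\psi(x')=\prod_{i=1}^n\psi_0(4nx'_i).
\end{equation}
This function is smooth. As $1-\psi_0$ is nonnegative with bounded second derivative, $(\psi_0')^2\le C(1-\psi_0^2)$. Moreover, $\sum_i(1-p_i)\prod_{l\ne i}p_l\le1$ for all $p_i\in[0,1]$. Hence $|D\psi|\le C_1n$ for an absolute constant $C_1\ge1$. Also $\P(\psi(X)\ne1)\le1/\sqrt{2\pi}<1/2$. Thus $H_\xi\in\Hc(n,C_1n)$, and
\begin{equation}\label{orthloc}
H_\xi=\xi(\mathrm{sign}\,x')\,\psi\quad\mbox{on }Q\big(x',1/(4n)\big).
\end{equation}

Take $n=d-1$, $\Lambda=C_1n$ and $g=\varphi_K/3$, with $\xi$ uniformly random. Choose $c$ so small that $c/d\le\min(\ell/4,1/(4n))$ and $c\,d^{\,j-3}<\theta_j/3$. By \eqref{sep}, the output exceeds $\theta_j$ with probability at most $1/3$ if $K=1$, and at least $2/3$ if $K=J$.

Write $W^m_1=(X_m,X^\circ_m)$. By \eqref{local} and \eqref{orthloc}, the input of the solver is a function of the paths and of the signs $\varsigma_K(X_m^\circ)\,\xi(\mathrm{sign}\,X_m)$, and this function does not depend on $K$. Given the paths, these signs are independent and uniform whenever the $X_m$ lie in distinct orthants. The two probabilities therefore differ by at most $\binom M22^{-n}\le M^22^{-d}$. Hence $M^2\ge2^d/3$. \ep

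\subsection{Lower bound for all local solvers}

We now let the solver read $g$ along the whole tubes, and we find the right dependence on $\eps$.

\begin{Theorem}\label{thm:lower}\emph{(Lower bound for local solvers)}
There are constants $c,C,\eps_0>0$ such that, if $\eps\le\eps_0$ and $d^{-1/8}\le\rho\le\eps^C$, then
\[
\log\Mc_j(d,\eps,\rho)\ge c\,\eps^{-2/(3-j)}\log(1/\rho),\qquad j=0,1,2.
\]
\end{Theorem}

\begin{Remark}
By monotonicity in $\rho$, the lower bounds in \eqref{main} hold for every $\rho\in[0,d^{-1/8}]$ when $d\ge\eps^{-8C}$. In particular, no number of paths polynomial in $d$ and $1/\eps$ is sufficient.

Some bound on $\rho$ is needed. With high probability, all the points used by the multilevel Picard method lie in $Q(0,C\sqrt{\log(d/\eps)})$, so a single tube of that radius suffices on $\Cc_0$.

There is no conflict with the consistency theorems of \cite{HPW20}, which concern exact minimizers of exact expectations. \ep
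\end{Remark}

\noindent{\bf Proof of Theorem \ref{thm:lower}.} In Steps 1 and 2, $n$ is any sufficiently large integer, and $\rho$ and $d$ satisfy
\begin{equation}\label{param}
\rho\le n^{-30},\qquad d\ge\rho^{-8}.
\end{equation}
The symbol $o(1)$ refers to $n\to\infty$.

\step{1}{a clock}
Write $x=(x',x^\circ,x'')\in\R^n\times\R\times\R^{d'}$, where $d'=d-n-1\ge d/2$. Set $\kappa(x)=|x''|/\sqrt{d'}$. Then
\[
|\kappa(x)-\kappa(y)|\le\min\big(|x-y|_\infty,\;|x-y|/\sqrt{d'}\big).
\]
Call a path \emph{regular} if
\[
\sup_{t\le1}|\kappa(W_t)-\sqrt t|\le\rho\qquad\mbox{and}\qquad\sup_{1-8\rho\le t\le1}|(W'_t,W^\circ_t)-(W'_1,W^\circ_1)|_\infty\le\rho^{1/4}.
\]
The first condition holds if the martingale $\kappa(W_t)^2-t$ stays in $[-\rho^2,\rho^2]$. Until it leaves this interval, its quadratic variation is at most $8/d'$. The exponential martingale inequality therefore gives
\begin{equation}\label{reg}
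\P(W\mbox{ is not regular})\le2e^{-\rho^4d'/16}+2(n+1)e^{-\rho^{-1/2}/16}\le e^{-2n}.
\end{equation}

Let $\chi(x)$ be the function of $\kappa(x)$ which equals $0$ for $\kappa\le1-2\rho$, equals $1$ for $\kappa\ge1-\rho$, and is affine in between. Suppose that $W$ is regular, $|x-W_t|_\infty\le\rho$ and $\chi(x)>0$. Then $\sqrt t>1-4\rho$, so $t>1-8\rho$. We have shown:
\begin{equation}\label{window}
\mbox{on the tube of a regular path, }\ \chi(x)>0\ \mbox{ implies }\ (x',x^\circ)\in Q\big((W'_1,W^\circ_1),2\rho^{1/4}\big).
\end{equation}

\step{2}{the data and their values}
Let $\Lambda_0\le\Lambda\le n^2$ and $H\in\Hc(n,\Lambda)$, and let $\varphi_K$, $\ell$ and $s_*$ be as in the proof of Theorem \ref{thm:exp}. Put $t_*=1-s_*$. Let $\chi_*(x)$ equal $0$ for $\kappa\le\sqrt{t_*}+\rho$, equal $1$ for $\kappa\ge\sqrt{t_*}+2\rho$, and be affine in $\kappa$ in between. Define
\begin{equation}\label{gK}
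g_K=\tfrac13\big[\chi\,\varphi_K-(1-\chi)\chi_*\big].
\end{equation}
The functions $\chi$ and $\chi_*$ have Lipschitz constant $1/(\rho\sqrt{d'})=o(1)$, so $g_K$ satisfies (H1)(i). Let $v_{j,K}$ be the value $u(0,0)$ of the model problem of $\Cc_j$ with data $g_K$. We claim that
\begin{equation}\label{close}
|3v_{j,K}-V_j(\varphi_K)|\le\theta_j .
\end{equation}
Note that $\theta_j\ge cn^{-6}$. On a regular path $3g_K(W_1)=\varphi_K(W_1)$. So, for $j=0,1$, the claim follows from \eqref{stab} and \eqref{reg}.

For $j=2$, consider the martingale $\mu_t=P_{1-t}\varphi_K(W_t)\in[-1,1]$, and note that $\rho=o(s_*)$. On a regular path $g_K(W_{t_*})=0$. Stopping at $t_*$ if $\mu_{t_*}<0$, and at time $1$ otherwise, gives $3v_{2,K}\ge V_2(\varphi_K)-2e^{-2n}$.

For the opposite inequality, put $t_1=t_*+7\rho$. On a regular path there are three cases.
\begin{itemize}
\item If $t\le t_1$, then $\chi(W_t)=0$, so $g_K(W_t)\le0$.
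\item If $t>t_1$ and $\chi(W_t)=0$, then $\chi_*(W_t)=1$, so $3g_K(W_t)=-1\le\mu_t$.
\item If $\chi(W_t)>0$, then $\chi_*(W_t)=1$ and $1-t\le6\rho$, so $3g_K(W_t)\le\varphi_K(W_t)\le\mu_t+C\sqrt{n\rho}$.
\end{itemize}
Thus $3g_K(W_t)\le\mu_t1_{\{t>t_1\}}+C\sqrt{n\rho}$ for all $t$. For any stopping time $\tau\le1$,
\[
\E\big[\mu_\tau1_{\{\tau>t_1\}}\big]=\E\big[\mu_{t_1}1_{\{\tau>t_1\}}\big]\le\E\,\mu_{t_1}^+\le V_2(\varphi_K)+2\sqrt{7\rho},
\]
because $\varphi_K$ is $2$-Lipschitz. As $\sqrt{n\rho}\le n^{-14}$, this proves \eqref{close}.

We record two consequences. First, by \eqref{sep} and \eqref{close},
\begin{equation}\label{gap}
v_{j,1}\le\tfrac23\theta_j,\qquad v_{j,J}\ge\tfrac43\theta_j .
\end{equation}
Second, let $X_m$ and $X^\circ_m$ be the first two components of $W^m_1$, and let $Q_m=Q(X_m,n^{-7})$. We have $2\rho^{1/4}\le n^{-7}\le\ell/4$. By \eqref{local} and \eqref{window}, if all the paths are regular, the input of the solver is determined by the paths and by
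\begin{equation}\label{views}
\big(\varsigma_K(X_m^\circ)\,H|_{Q_m}\big)_{m\le M},
\end{equation}
through a formula that does not depend on $K$.

It remains to construct a random $H$ with a small Lipschitz constant for which the signs in \eqref{views} cannot be detected. In Steps 3 to 5, $k$ is an integer with $400\le k\le n^{1/8}$, and $M\le n^{k/8}$.

\step{3}{a Gaussian field of degree $k$}
Let $\Xi\in(\R^n)^{\otimes k}$ have independent standard Gaussian entries. For $x\in\R^n\setminus\{0\}$, put $\hat x=x/|x|$ and
\[
G(x)=\langle\Xi,\hat x^{\otimes k}\rangle,\qquad\mbox{so that}\qquad\E\,G(x)G(y)=(\hat x\cdot\hat y)^k .
\]
Thus $G(x)$ is standard Gaussian, and $DG(x)$ has covariance $k(I-\hat x\hat x^{\top})/|x|^2$. Consider the random set
\[
\Oc=\big\{x:\ \sqrt n/2\le|x|\le2\sqrt n,\ \ |DG(x)|\le4\sqrt k\big\}.
\]
For a standard Gaussian $X$ independent of $\Xi$, concentration of the Gaussian norm gives
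\begin{equation}\label{typ}
\P(X\notin\Oc)\le Ce^{-cn}.
\end{equation}

Let $\|\Xi\|$ be the supremum of $\langle\Xi,y_1\otimes\dots\otimes y_k\rangle$ over unit vectors $y_i$. For unit vectors,
\[
|y_1\otimes\dots\otimes y_k-z_1\otimes\dots\otimes z_k|^2\le\sum_i|y_i-z_i|^2.
\]
The Sudakov--Fernique inequality then gives $\E\|\Xi\|\le k\sqrt n$. By Gaussian concentration, $\|\Xi\|\le2k\sqrt n$ with probability $1-o(1)$. On this event the chain rule yields, in operator norm,
\begin{equation}\label{hess}
\|D^2G(x)\|_{\rm op}\le\frac{Ck^2\|\Xi\|}{|x|^2}\le\frac{Ck^3}{\sqrt n}\le1\qquad\mbox{for }|x|\ge\sqrt n/3 .
\end{equation}

\step{4}{a version of $G$ that reveals little locally}
The field $G$ is analytic, so its restriction to one cube determines it everywhere. We replace it by a function glued from noisy affine pieces. The gluing uses $n+1$ shifted grids, a device that we take from \cite{Cha98}.

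Let $\eta=n^{-4}$ and $r=\eta/(4(n+1))>n^{-7}$. The \emph{nodes} are the points of the grids
\[
\eta\Big(\Z^n+\frac i{n+1}(1,\dots,1)\Big),\qquad i=0,\dots,n.
\]
The \emph{cell} of a node $z$ is $Q(z,\eta/2)$. Put $\omega_z(x)=(\eta/2-r-|x-z|_\infty)^+$. Within one grid, the supports of the $\omega_z$ are $2r$ apart. Hence
\begin{equation}\label{few}
\mbox{a cube of radius }n^{-7}\mbox{ meets the support of }\omega_z\mbox{ for at most }n+1\mbox{ nodes }z.
\end{equation}
In each coordinate, the cell walls of different grids are at least $4r$ apart. So each coordinate of a point $x$ is at distance less than $2r$ from the walls of at most one grid. There are $n$ coordinates and $n+1$ grids, hence $\omega_z(x)\ge r$ for some node $z$. The functions $\pi_z=\omega_z/\sum_y\omega_y$ therefore form a partition of unity, with
\[
\sum_z|D\pi_z|\le2(n+1)/r\le Cn^2/\eta\quad\mbox{a.e.}
\]

Let $\zeta_z$ be standard Gaussian vectors in $\R^{n+1}$, independent of each other and of $\Xi$. With the convention $(G,DG)(0)=0$, define
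\[
(\alpha_z,p_z)=\big(G(z),DG(z)\big)+\eta^2\zeta_z,\qquad
A_z(x)=\alpha_z+p_z\cdot(x-z),\qquad \widetilde G=\sum_z\pi_zA_z .
\]
Let $\Omega_0$ be the event that $\|\Xi\|\le2k\sqrt n$ and that $|\zeta_z|\le n$ for all nodes with $|z|\le3\sqrt n$. There are at most $e^{Cn\log n}$ such nodes, and $\P(|\zeta_z|>n)\le e^{-cn^2}$. Hence $\P(\Omega_0)=1-o(1)$.

Work on $\Omega_0$, and let $x$ be within distance $2$ of $\Oc$. If $x$ is in the support of $\pi_z$, then $|x-z|\le\sqrt n\,\eta$, and \eqref{hess} gives
\[
|A_z(x)-G(x)|\le3n\eta^2,\qquad|p_z-DG(x)|\le2n\eta.
\]
Since $D\widetilde G-DG=\sum_z\pi_z(p_z-DG)+\sum_z(A_z-G)D\pi_z$, we get
\begin{equation}\label{glue}
|\widetilde G(x)-G(x)|\le3n\eta^2,\qquad|D\widetilde G(x)|\le4\sqrt k+2+Cn^3\eta\le5\sqrt k\quad\mbox{a.e.}
\end{equation}

Let $H_0$ be the truncation of $100\widetilde G$ to $[-1,1]$, and let $\Lambda=500\sqrt k$. On $\Omega_0$, the restriction of $H_0$ to the $1$-neighbourhood of $\Oc$ is $\Lambda$-Lipschitz. Indeed, \eqref{glue} applies along the segment between two of its points at distance at most $1$, and the bound $|H_0|\le1$ handles the other pairs.

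Let $\Omega_1\subset\Omega_0$ be the event that $\{x\in\Oc:|H_0(x)|=1\}$ has Gaussian measure at least $1/2$. On $\Omega_0$, this set contains every $x\in\Oc$ with $|G(x)|\ge0.011$. By \eqref{typ}, the probability that $X\notin\Oc$ or $|G(X)|<0.011$ is at most $0.01$. Markov's inequality gives $\P(\Omega_1)\ge0.98-o(1)$.

On $\Omega_1$, let $H$ be the McShane extension of $H_0$ from the $1$-neighbourhood of $\Oc$, truncated to $[-1,1]$. Off $\Omega_1$, let $H\equiv1$. Then $H$ always belongs to $\Hc(n,\Lambda)$, and it is independent of the paths. By \eqref{typ} and a union bound,
\begin{equation}\label{agree}
\P\big(H=H_0\mbox{ on every }Q_m\big)\ge0.98-o(1).
\end{equation}

\step{5}{the signs cannot be detected}
For $m\ne l$ we have $\P(|\hat X_m\cdot\hat X_l|>n^{-1/4})\le2e^{-\sqrt n/2}$, and $\log M\le n^{1/8}\log n$. So, with probability $1-o(1)$, all the $X_m$ have norm at least $\sqrt n/2$, and $|\hat X_m\cdot\hat X_l|\le n^{-1/4}$ for all $m\ne l$. Condition on paths with this property.

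Let $T_m$ be the vector of all the $(\alpha_z,p_z)$ such that the support of $\omega_z$ meets $Q_m$. Different $m$ involve different nodes. By \eqref{few}, $T_m$ has at most $(n+1)^2$ entries. Moreover, $H_0|_{Q_m}$ is an odd function of $T_m$.

The vector $(T_m)_{m\le M}$ is centred Gaussian. Let $\Sigma$ be its covariance and $\Sigma_0$ the block-diagonal part of $\Sigma$. The noise $\eta^2\zeta_z$ ensures that $\Sigma_0\ge n^{-16}I$. Each entry of an off-diagonal block is a value of $(\hat x\cdot\hat y)^k$, or of a derivative of order at most one in each variable, at two nodes with $|\hat x\cdot\hat y|\le2n^{-1/4}$. It is therefore bounded by $k^2(2n^{-1/4})^{k-2}$.

By \cite[Theorem 1.1]{DMR18}, the total variation distance between $N(0,\Sigma)$ and $N(0,\Sigma_0)$ is at most $\frac32|\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}|$. Using $2\le n^{1/16}$, this is at most
\[
\tfrac32\,n^{16}\,M(n+1)^2\,k^2(2n^{-1/4})^{k-2}\le Cn^{20-k/16}=o(1).
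\]
The law $N(0,\Sigma_0)$ is unchanged when any of the blocks $T_m$ are multiplied by $-1$. Together with \eqref{agree}, this shows that the joint laws of the paths and of \eqref{views}, for $K=1$ and $K=J$, are at total variation distance at most $0.04+o(1)$.

\step{6}{conclusion}
Take $n=\lfloor\rho^{-1/30}\rfloor$, so that \eqref{param} holds. Take $k=\lfloor c_1\eps^{-2/(3-j)}\rfloor$, with $c_1$ so small that $\theta_j=a_j(500\sqrt k)^{j-3}>3\eps$. If $\eps_0$ is small and $C$ is large, then $n$ is large, $400\le k\le n^{1/8}$ and $\Lambda_0\le\Lambda\le n^2$.

Suppose that a solver with $M\le n^{k/8}$ paths has accuracy $\eps$, and run it on $g_K$ with the random $H$ above. By \eqref{gap}, its output exceeds $\theta_j$ with probability at most $1/3$ if $K=1$, and at least $2/3$ if $K=J$. By \eqref{reg} and Step 5, these probabilities differ by at most $0.04+o(1)$. This is a contradiction, so $\Mc_j(d,\eps,\rho)>n^{k/8}$. \ep

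\subsection{Matching upper bounds}

The three exponents of Theorem \ref{thm:lower} cannot be improved.

\begin{Theorem}\label{thm:upper}\emph{(Upper bounds by polynomial schemes)}
There are constants $C,\eps_0>0$ such that, for all $d\ge2$ and $\eps\le\eps_0$,
\[
\log\Mc_j(d,\eps,0)\le C\eps^{-2/(3-j)}\log d\quad(j=0,1),\qquad
\log\Mc_2(d,\eps,0)\le C\eps^{-2}\log^2(1/\eps)\log d .
\]
\end{Theorem}

\begin{Remark}
For $j=0,1$ we use Picard iterations with empirical projections on Hermite polynomials, in the spirit of \cite{BD07,BL14}. For $j=2$ we maximize the empirical reward over a family of stopping rules, as in \cite{Bel11}. So, on $\Cc_0$ and $\Cc_1$ and in the range of \eqref{main}, no choice of networks improves on polynomial regression by more than a constant factor in $\log M$. The theorem counts paths and makes no claim about running time. \ep
\end{Remark}

\noindent{\bf Proof of Theorem \ref{thm:upper}.} At each time $t$, let $\Pi$ be the orthogonal projection on polynomials of degree at most $k$. This space has dimension $N_k\le(d+1)^k$.

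\step{1}{truncation error for $j=0,1$}
By \eqref{herm}, for $s\le1$,
\begin{equation}\label{tail}
\|(I-\Pi)\phi\|_{2,s}\le k^{-1/2}\|D\phi\|_{2,s}.
\end{equation}
Consider the exact Picard iterates $u^0=0$ and $u^{l+1}=\Pc g+\Gc F(u^l)$. By (H1), $|DF(u^l)|\le1+|Du^l|+|D^2u^l|$. Applying \eqref{contr} to the gradients gives
\[
[DF(u^{l+1})]\le C+[Du^{l+1}]_1\le C+\tfrac12[DF(u^l)].
\]
Thus $[DF(u^l)]\le C$ for all $l$. Using \eqref{tail} and letting $l\to\infty$, we get
\[
\|(I-\Pi)g\|_{2,1}+[(I-\Pi)F(u)]\le Ck^{-1/2}.
\]
Next, suppose that $\Pi\phi=0$ at time $s$. Use \eqref{herm} between $(s+t)/2$ and $s$, and \eqref{smooth} between $t$ and $(s+t)/2$. This gives
\[
\|D^iP_{s-t}\phi\|_{2,t}\le C(s-t)^{-i/2}e^{-k(s-t)/4}\|\phi\|_{2,s},\qquad i=0,1.
\]
The integral in $t$ of the right side is at most $Ck^{i/2-1}\|\phi\|_{2,s}$. Since $\Pi$ commutes with $\Pc$ and $\Gc$, we conclude that
\begin{equation}\label{trunc}
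[(I-\Pi)u]_j\le Ck^{-(3-j)/2}.
\end{equation}

\step{2}{the scheme for $j=0,1$}
For a batch of $M_0$ paths, define at time $t$
\[
\widehat\Pi\phi=\sum_{|\nu|\le k}\Big(\frac1{M_0}\sum_m\phi(W^m_t)e_\nu(t,W^m_t)\Big)e_\nu(t,\cdot).
\]
Set $\hat u^0=0$ and $\hat u^{l+1}=\Pc\widehat\Pi g+\Gc\widehat\Pi F(\hat u^l)$, with a fresh batch for each $l$. This reads the data only on the paths.

By hypercontractivity, the $L^4$ norm of a scalar or vector-valued polynomial of degree $k$ is at most $3^{k/2}$ times its $L^2$ norm. Hence
\[
\E\|(\widehat\Pi-\Pi)\phi\|_{2,t}^2\le\frac{3^kN_k}{M_0}\big(\E|\phi(W_t)|^4\big)^{1/2}.
\]
On $\Cc_j$ we have $|F(\hat u^l)|\le1+\sum_{i\le j}|D^i\hat u^l|$, and $\hat u^l(t,\cdot)$ has degree at most $k$. With $\lambda=3^k(N_k/M_0)^{1/2}$, the conditional mean of $[(\widehat\Pi-\Pi)F(\hat u^l)]$ is therefore at most $\lambda(C+[\hat u^l]_j)$. Now write
\[
\hat u^{l+1}-u=\Pc(\widehat\Pi-\Pi)g+\Gc(\widehat\Pi-\Pi)F(\hat u^l)+\Gc\Pi\big(F(\hat u^l)-F(u)\big)-(I-\Pi)u .
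\]
Let $\delta_l$ be the expectation of $[\hat u^l-u]_j$. From \eqref{contr}, \eqref{trunc} and $[u]_j\le C$,
\[
\delta_{l+1}\le\tfrac12(1+\lambda)\delta_l+C\lambda+Ck^{-(3-j)/2}.
\]
After $L$ iterations, estimate \eqref{value} on one more batch, with $\hat u^L$ in place of $u$. For $\lambda\le1/2$, the mean error is at most $C\big((3/4)^L+\lambda+k^{-(3-j)/2}\big)$. It is below $\eps/3$ for suitable $L=O(\log(1/\eps))$, $k=O(\eps^{-2/(3-j)})$ and $M_0=O(9^kN_k\eps^{-2})$. Markov's inequality completes the proof for $j=0,1$.

\step{3}{polynomial stopping rules}
Let $j=2$. It is enough to reach accuracy $11\eps$. The function $u(t,\cdot)$ is $1$-Lipschitz and bounded by $1$. Let $Y_t=u(t,W_t)$, and let $\tau^*$ be the first time at which $Y_t=g(W_t)$. In the continuation region $u$ solves the heat equation, so
\[
Y_{t\wedge\tau^*}=u(0,0)+\int_0^{t\wedge\tau^*}Du(s,W_s)\cdot\mathrm dW_s,\qquad|Du|\le1.
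\]
Take $B=\lceil\eps^{-3}\rceil$, $s_b=b/B$ and $I_b=[s_b,s_{b+1}]$. Outside an event of probability at most $2Be^{-\eps^2B/2}\le\eps$,
\begin{equation}\label{osc}
|Y_t-Y_{s_b}|\le\eps\qquad\mbox{for all $b$ and all $t\in I_b$ with }t\le\tau^*.
\end{equation}

Fix $b$ and put $\phi(x)=u(s_b,\sqrt{s_b}\,x)$. For independent standard Gaussian vectors $X,X'$, let $X_\vartheta=X\cos\vartheta+X'\sin\vartheta$ and $\phi_\vartheta(X)=\E[\phi(X_\vartheta)\,|\,X]$. We follow the argument of Maurey and Pisier \cite{Pis86}. We have
\[
\phi(X_\vartheta)-\phi(X)=\int_0^\vartheta D\phi(X_a)\cdot\dot X_a\diff a,
\]
where $\dot X_a$ is standard Gaussian and independent of $X_a$. By Jensen's inequality, $\E\,e^{\gamma(\phi_\vartheta-\phi)(X)}\le e^{\gamma^2\vartheta^2/2}$ for all real $\gamma$. The choice $\vartheta^2=\eps^2/(10\log(1/\eps))$ gives $\P(|\phi_\vartheta-\phi|(X)>\eps)\le2\eps^5$.

The part of $\phi_\vartheta$ of degree above $k$ has squared norm at most $(\cos\vartheta)^{2k}\le e^{-k\vartheta^2}$. This is at most $\eps^7$ for $k=\lceil70\eps^{-2}\log^2(1/\eps)\rceil$. By Chebyshev's inequality and a union bound, there are polynomials $p_b$ of degree at most $k$ such that, outside an event of probability at most $3B\eps^5\le\eps$,
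\begin{equation}\label{poly}
|Y_{s_b}-p_b(W_{s_b})|\le2\eps\qquad\mbox{for all }b.
\end{equation}

For any family $q=(q_b)_{b<B}$ of polynomials of degree at most $k$, define the stopping time
\[
\tau_q=1\wedge\inf\{t:\ t\in I_b\mbox{ and }g(W_t)\ge q_b(W_{s_b})\mbox{ for some }b\}.
\]
Take $q_b=p_b-3\eps$. When \eqref{osc} and \eqref{poly} hold, $Y_t-6\eps\le q_b(W_{s_b})\le Y_t$ for all $t\in I_b$ with $t\le\tau^*$. Hence $\tau_q\le\tau^*$ and $g(W_{\tau_q})\ge Y_{\tau_q}-6\eps$. Since $\E\,Y_{\tau_q\wedge\tau^*}=u(0,0)$, we obtain
\begin{equation}\label{nearopt}
u(0,0)-10\eps\le\sup_q\E\,g(W_{\tau_q})\le u(0,0).
\end{equation}

\step{4}{empirical maximization}
The solver returns $\sup_q\frac1M\sum_mg(W^m_{\tau_q})$. Let $b$ be the first index with $\max_{I_b}g(W_\cdot)\ge q_b(W_{s_b})$. The reward $g(W_{\tau_q})$ equals $\max\big(g(W_{s_b}),q_b(W_{s_b})\big)$, or $g(W_1)$ if there is no such index.

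So, for a given path and level, whether the reward exceeds the level is decided by the signs of $2B$ affine functions of the $BN_k$ coefficients of $q$. Counting the sign patterns of a hyperplane arrangement shows that the rewards form a VC-subgraph class of dimension at most $CBN_k\log(2B)$. For a class of dimension $V$ bounded by $1$, the expected uniform deviation of empirical means is at most $C\sqrt{V/M}$ \cite[Theorems 2.6.7 and 2.14.1]{VW96}. With \eqref{nearopt} and Markov's inequality, $M=O(BN_k\log(2B)\,\eps^{-2})$ paths suffice. \ep

\section{PDEs whose solution is represented by a small network}\label{secnet}

The hard instances of Section \ref{seccomp} have long descriptions. We now restrict the problems to those that networks represent well, and we count computing time. A \emph{polynomial-time} local solver is a probabilistic algorithm that runs in time polynomial in $d$ and $1/\eps$. It accesses its input by asking for values $W^m_t$ and $g(W^m_t+v)$, with $|v|_\infty\le\rho$, to a chosen number of digits. It must succeed whichever answers of that precision it receives. Such answers can be simulated in polynomial time, up to an event of negligible probability, by sampling Gaussian variables to sufficient precision.

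\subsection{Deep networks of polynomial size}

\noindent{\bf (H2)} There is a family of functions $\xi_w:\{\pm1\}^n\to\{\pm1\}$, indexed by keys $w\in\{0,1\}^n$ and computable in polynomial time, with the following property. No probabilistic polynomial-time algorithm with oracle access distinguishes $\xi_w$, for uniform $w$, from a uniformly random function with non-negligible advantage.

\medskip
Such pseudorandom functions exist if and only if one-way functions exist \cite{GGM86,HILL99}.

\begin{Theorem}\label{thm:prf}\emph{(Hardness with network data)}
Assume {\rm (H2)} and let $\alpha>0$. There are sets $\Sc_d$ of functions on $\R^d$ satisfying {\rm (H1)(i)} and {\rm (NN)} such that, for each $j\in\{0,1,2\}$, no polynomial-time $d^{-\alpha}$-local solver has accuracy $1/d$ on the model problem of $\Cc_j$ for all $g\in\Sc_d$ and all large $d$.
\end{Theorem}

\begin{Remark}
Consider $j=0$, that is, the equation $\partial_tu+\frac12\Delta u+|u|=0$ with $g\in\Sc_d$. Networks of polynomial size approximate the solution at every time \cite{HJKN20}. The multilevel Picard method computes $u(0,0)$ in polynomial time, using $g$ as a black box \cite{HJKNW20}. Yet no implementation of DBDP1, DBDP2 or the deep BSDE method does so. \ep
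\end{Remark}

\noindent{\bf Proof of Theorem \ref{thm:prf}.} Enlarging the tubes only helps the solver, so we may assume that $1/\alpha\ge8$ is an integer. Let $d=n^{30/\alpha}$ with $n$ large, and $\rho=d^{-\alpha}$. Then \eqref{param} holds. Let $\Sc_d$ consist of the functions $g_K$ of \eqref{gK}, for $K\in\{1,J\}$, $\Lambda=C_1n$ and $H=H_{\xi_w}$ as in \eqref{orth}. For the other values of $d$, let $\Sc_d=\{0\}$.

We first check (NN). The function $\xi_w$ has a Boolean circuit of polynomial size. Implement its gates by $\min(a,b)$ and $1-a$, and feed it the numbers $\min(1,(4nx'_i)^+)$. These are exactly the bits of $\mathrm{sign}\,x'$ wherever $\psi\ne0$. We obtain a ReLU network $\tilde\xi$ of polynomial size, with values in $[-1,1]$, such that $H=\tilde\xi\psi$.

The rest of $g_K$ consists of sums, products and univariate functions. On the ball $|x|\le2/\eta$, their ranges and Lipschitz constants are polynomial in $d/\eta$, and the factors of the long product $\psi$ lie in $[0,1]$. Products reduce to squares. Piecewise linear interpolation therefore gives a network of polynomial size within $\eta$ of $g_K$ on this ball. After truncation to $[-1,1]$, its error outside the ball is at most $2\le\eta|x|$.

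Suppose now that a polynomial-time solver succeeds. Given oracle access to a function $\xi$, perform the following test. Draw $K$ uniformly in $\{1,J\}$ and simulate the paths. Answer the queries on the $m$-th tube from \eqref{gK}, \eqref{local} and \eqref{orthloc}, using only the sign $\varsigma_K(X^\circ_m)\,\xi(\mathrm{sign}\,X_m)$. Guess that $K=J$ if the output exceeds $\theta_j$, and that $K=1$ otherwise. Accept if the guess is right.

If $\xi=\xi_w$, the answers are the true values of $g_K$ whenever all the paths are regular. As $1/d<\theta_j/3$, \eqref{reg} and \eqref{gap} show that the test accepts with probability at least $2/3-o(1)$. If $\xi$ is uniformly random, the signs are independent and uniform unless two of the polynomially many $X_m$ share an orthant. The test then accepts with probability at most $1/2+o(1)$. This contradicts (H2). \ep

\subsection{One hidden layer and an oscillating terminal condition}

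The schemes of \cite{HPW20} broke down on an equation whose terminal condition is the ridge function $\cos(\sum_iix_i)$. We end with a result for terminal conditions close to a function of this type. It rests on the hardness of the continuous learning with errors problem.

\medskip
\noindent{\bf (H3)} Let $w$ be uniform on the unit sphere of $\R^n$, and let $X_m\sim N(0,I_n)$ and $\zeta_m\sim N(0,1)$ be independent. For every fixed $q\ge1$, no probabilistic polynomial-time algorithm distinguishes, with non-negligible advantage, the samples
\[
\big(X_m,\ \sqrt n\,w\cdot X_m+n^{-q}\zeta_m\ \ \mathrm{mod}\ 1\big),\qquad m=1,2,\dots,
\]
from samples whose second entry is independent and uniform on $[0,1)$.

\medskip
By \cite{BRST21}, (H3) holds unless a polynomial-time quantum algorithm approximates worst-case lattice problems within polynomial factors.

For an integer $p\ge1$, let $\Rc_d(\eps,p)$ be the set of $d$-Lipschitz functions $g:\R^d\to[-1,1]$ such that
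\[
\|g-\sin(a\cdot x)\|_{2,1}\le\eps^p\qquad\mbox{for some }a\in\R^d\mbox{ with }1\le|a|\le1/\eps.
\]

\begin{Theorem}\label{thm:ridge}\emph{(Hardness with one hidden layer)}
Let $\alpha>0$ and $p\ge1$. There is $\gamma>0$ such that the following holds for equation \eqref{PDE} with $f=|y|$, and $\eps=d^{-\gamma}$.
\begin{itemize}
\item[(i)] For large $d$ and every $g\in\Rc_d(\eps,p)$, there are ReLU networks $\Uc_t$ with one hidden layer of $d$ neurons such that
\[
\sup_{t\le1}\E|Y_t-\Uc_t(W_t)|^2+\int_0^1\E|Z_t-D\Uc_t(W_t)|^2\diff t\le C\eps^{2p}.
\]
\item[(ii)] Under {\rm (H3)}, no polynomial-time $d^{-\alpha}$-local solver has accuracy $\eps$ for all $g\in\Rc_d(\eps,p)$ and all large $d$.
\end{itemize}
\end{Theorem}

\begin{Remark}
The left side in (i) is the continuous-time form of the error criterion of \cite{HPW20}. The networks are smaller than those used there, which have two hidden layers of $d+10$ neurons. The theorem is asymptotic and concerns the worst case. It does not prove that this mechanism caused the failure observed in dimension $10$. \ep
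\end{Remark}

\noindent{\bf Proof of Theorem \ref{thm:ridge}.} As before, assume that $1/\alpha\ge8$ is an integer. Set $q=2p+3$ and $\gamma=\alpha/(8q)$.

\step{1}{representation}
The solution with terminal condition $\sin(a\cdot x)$ is $U(t,a\cdot x/|a|)$, where $U$ solves the same equation in dimension one. Duhamel's formula and Gronwall's lemma give $|U|\le e$ and $|U'|\le e|a|$, and then $|U''|\le C|a|^2$.

Interpolate $U(t,\cdot)$ linearly at $d$ equally spaced knots of $[-1/\eps,1/\eps]$, and extend it by constants. This defines a network $\Uc_t$ with $d$ hidden neurons. On the interval, the errors on $U$ and $U'$ are at most $C\eps^{-3}/d\le C\eps^p$. The variable $a\cdot W_t/|a|$ falls outside the interval with probability at most $2e^{-1/(2\eps^2)}$.

By the standard $L^2$ stability estimate for BSDEs, whose constant does not depend on $d$, replacing $\sin(a\cdot x)$ by $g$ changes $(Y,Z)$ by at most $C\eps^{2p}$ in the criterion of (i). This proves (i).

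\step{2}{the value reveals the frequency}
We have $P_s\sin(a\cdot x)=e^{-|a|^2s/2}\sin(a\cdot x)$. By \eqref{above} and \eqref{below}, the value $u(0,0)$ for this terminal condition lies between $c/|a|^2$ and $C/|a|^2$ when $|a|\ge1$. For a unit vector $w\in\R^n$, let $a_K=2\pi K\sqrt n\,w$, regarded as a vector of $\R^d$. There are then absolute constants $c_2>0$ and $J'\in\mathbb N$ such that the value is at least $3c_2/n$ for $a_1$, and at most $c_2/n$ for $a_{J'}$.

\step{3}{random terminal conditions}
Let $\eta=n^{-q}$, $\rho=\eta^{16}$ and $d=\rho^{-1/\alpha}$. Then $\eps=n^{-2}$, and \eqref{param} holds. Divide $\R^n$ into the cells of the lattice $\eta\Z^n$. Independently for each cell $R$, draw a point $X_R$ from the standard Gaussian law conditioned on $R$, and $\zeta_R\sim N(0,1)$. Put $y_R=\sqrt n\,w\cdot X_R+\eta\zeta_R$. For $K\in\{1,J'\}$ and $x'\in R$, define
\[
g_K(x)=\chi(x)\,\sin(2\pi Ky_R)\prod_{i=1}^n\psi_0\big(\eta^{-3}\,\mathrm{dist}(x'_i,\eta\Z)\big),
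\]
with $\psi_0$ and $\chi$ as in the proofs of Theorems \ref{thm:exp} and \ref{thm:lower}. The product vanishes within $\eta^3$ of the cell walls, so $g_K$ has Lipschitz constant at most $C\eta^{-3}\le d$.

At a Gaussian point, the product differs from $1$ with probability at most $Cn\eta^2$, and $\chi$ differs from $1$ with probability at most $e^{-2n}$. Also $|y_R-\sqrt n\,w\cdot x'|\le n\eta+\eta|\zeta_R|$ on $R$. Hence
\[
\E\|g_K-\sin(a_K\cdot x)\|_{2,1}^2\le Cn^2\eta^2=Cn^{-4}\eps^{2p}.
\]
So $g_K\in\Rc_d(\eps,p)$ with probability $1-o(1)$, with $a=a_K$. By \eqref{stab} and Step 2, a solver with accuracy $\eps$ then identifies $K$ with probability at least $2/3-o(1)$, by comparing its output with $2c_2/n$.

\step{4}{the reduction}
Given samples $(X_m,y_m)$, draw $K$ uniformly in $\{1,J'\}$. Draw $W^m$ as a Brownian path conditioned on the event that its first $n$ coordinates at time $1$ fall in the cell of $X_m$. Unconditionally, these are independent Brownian paths. Answer the queries on the $m$-th tube by the formula for $g_K$, with $y_m$ in place of $y_R$. Accept if the solver identifies $K$.

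Since $2\rho^{1/4}\le\eta^3$, \eqref{window} shows that $g_K$ vanishes on the tube of a regular path except over the cell of its end point. Two samples share a cell with probability at most $M^2\eta^n=o(1)$. Outside these exceptional events, samples of the first kind in (H3) reproduce exactly a run of the solver on the random function $g_K$, with $X_m$ in the role of $X_R$. The test then accepts with probability at least $2/3-o(1)$.

For samples of the second kind, $Ky_m$ is uniform modulo $1$ for both values of $K$, and the test accepts with probability at most $1/2+o(1)$. This contradicts (H3). \ep

\begin{Remark}
Three questions remain open. We do not know whether the factor $\log^2(1/\eps)$ in \eqref{main} is needed. The order of $\log\Mc_j$ is not determined for $d<\eps^{-C}$, and our constant $C$ is large. Finally, our lower bounds do not cover solvers that steer the paths, restart them freely, or inspect a formula for the data. By the results above, a learning scheme that overcomes the curse of dimensionality on these classes has to use some such information from outside the tubes. \ep
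\end{Remark}

{\small
\begin{thebibliography}{HJKNW20}

\bibitem[BBCJN21]{BBCJN21} C. Beck, S. Becker, P. Cheridito, A. Jentzen and A. Neufeld. Deep splitting method for parabolic PDEs. \emph{SIAM J. Sci. Comput.} 43 (2021).

\bibitem[BCJ19]{BCJ19} S. Becker, P. Cheridito and A. Jentzen. Deep optimal stopping. \emph{J. Mach. Learn. Res.} 20 (2019).

\bibitem[BD07]{BD07} C. Bender and R. Denk. A forward scheme for backward SDEs. \emph{Stochastic Process. Appl.} 117 (2007).

\bibitem[Bel11]{Bel11} D. Belomestny. On the rates of convergence of simulation-based optimization algorithms for optimal stopping problems. \emph{Ann. Appl. Probab.} 21 (2011).

\bibitem[BG04]{BG04} M. Broadie and P. Glasserman. A stochastic mesh method for pricing high-dimensional American options. \emph{J. Comput. Finance} 7 (2004).

\bibitem[BL14]{BL14} P. Briand and C. Labart. Simulation of BSDEs by Wiener chaos expansion. \emph{Ann. Appl. Probab.} 24 (2014).

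\bibitem[BRST21]{BRST21} J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. \emph{STOC} (2021).

\bibitem[CG18]{CG18} Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

\bibitem[CGKM22]{CGKM22} S. Chen, A. Gollakota, A. Klivans and R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. \emph{NeurIPS} (2022).

\bibitem[Cha98]{Cha98} T. M. Chan. Approximate nearest neighbor queries revisited. \emph{Discrete Comput. Geom.} 20 (1998).

\bibitem[DMR18]{DMR18} L. Devroye, A. Mehrabian and T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

\bibitem[DV21]{DV21} A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. \emph{COLT} (2021).

\bibitem[EHJ17]{EHJ17} W. E, J. Han and A. Jentzen. Deep learning-based numerical methods for high-dimensional parabolic partial differential equations and backward stochastic differential equations. \emph{Commun. Math. Stat.} 5 (2017).

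\bibitem[GGM86]{GGM86} O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions. \emph{J. ACM} 33 (1986).

\bibitem[GLW05]{GLW05} E. Gobet, J.-P. Lemor and X. Warin. A regression-based Monte Carlo method to solve backward stochastic differential equations. \emph{Ann. Appl. Probab.} 15 (2005).

\bibitem[GMMM21]{GMMM21} B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.} 49 (2021).

\bibitem[Gon22]{Gon22} L. Gonon. Deep neural network expressivity for optimal stopping problems. arXiv:2210.10443.

\bibitem[GPW22]{GPW22} M. Germain, H. Pham and X. Warin. Approximation error analysis of some deep backward schemes for nonlinear PDEs. \emph{SIAM J. Sci. Comput.} 44 (2022).

\bibitem[GV24]{GV24} P. Grohs and F. Voigtlaender. Proof of the theory-to-practice gap in deep learning via sampling complexity bounds for neural network approximation spaces. \emph{Found. Comput. Math.} 24 (2024).

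\bibitem[GY04]{GY04} P. Glasserman and B. Yu. Number of paths versus number of basis functions in American option pricing. \emph{Ann. Appl. Probab.} 14 (2004).

\bibitem[HILL99]{HILL99} J. H{\aa}stad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.} 28 (1999).

\bibitem[HJKN20]{HJKN20} M. Hutzenthaler, A. Jentzen, T. Kruse and T. A. Nguyen. A proof that rectified deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear heat equations. \emph{SN Partial Differ. Equ. Appl.} 1 (2020).

\bibitem[HJKNW20]{HJKNW20} M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen and P. von Wurstemberger. Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. \emph{Proc. R. Soc. A} 476 (2020).

\bibitem[HJL26]{HJL26} Q. Han, S. Ji and Y. Li. A deep backward regression-based scheme for high-dimensional nonlinear partial differential equations. arXiv:2603.14721.

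\bibitem[HPW20]{HPW20} C. Hur\'e, H. Pham and X. Warin. Deep backward schemes for high-dimensional nonlinear PDEs. \emph{Math. Comp.} 89 (2020). arXiv:1902.01599.

\bibitem[LS01]{LS01} F. Longstaff and E. Schwartz. Valuing American options by simulation: a simple least-squares approach. \emph{Rev. Financ. Stud.} 14 (2001).

\bibitem[MFR24]{MFR24} Z. Mhammedi, D. Foster and A. Rakhlin. The power of resets in online reinforcement learning. \emph{NeurIPS} (2024).

\bibitem[Pis86]{Pis86} G. Pisier. Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, Springer (1986).

\bibitem[Pol27]{PT27} \emph{Polynomial tractability through nonlinear Monte Carlo: Gradient dependent semilinear heat equations can be solved without the curse of dimensionality}. Preprint, arXiv:2612.44687.

\bibitem[PP90]{PP90} E. Pardoux and S. Peng. Adapted solution of a backward stochastic differential equation. \emph{Systems Control Lett.} 14 (1990).

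\bibitem[RB90]{RB90} Y. Ritov and P. Bickel. Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.} 18 (1990).

\bibitem[RSN21]{RSN21} L. Richter, L. Sallandt and N. N\"usken. Solving high-dimensional parabolic PDEs using the tensor train format. \emph{ICML} (2021).

\bibitem[Sha18]{Sha18} O. Shamir. Distribution-specific hardness of learning neural networks. \emph{J. Mach. Learn. Res.} 19 (2018).

\bibitem[SZB21]{SZB21} M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS} (2021).

\bibitem[VW96]{VW96} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer (1996).

\end{thebibliography}
}

\end{document}
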